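# A Deterministic Polynomial-Time Frontier Algorithm for the Chemical Master Equation of Sparse Closed Networks over a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chemical Master Equation (CME) describes a biochemical network through the numbers of molecules of its species. Its state space is in general exponential in the number of species. Palaniappan et al. [1] asked whether approximate inference in the style of the Factored Frontier algorithm can be applied to such population models.

We give an algorithm of this kind with a guarantee. It applies to sparse, closed mass action networks with reactions of order at most two, classically scaled rates, and molecules that start unbound and independent. For every fixed time horizon it is deterministic, and runs in time polynomial in the number of species, the number of molecules and $1/\epsilon$. It computes the distribution of each copy number to total variation error $\epsilon$. It also finds every global state of probability at least $\epsilon$, with its probability to within $\epsilon$. Finally, it computes to *relative* error $\epsilon$ the likelihood of a snapshot of the whole network, provided that the snapshot captures a sufficiently small constant fraction of the molecules and that the species seen are not rare. No linearity, weak coupling or large volume assumption is made. The degree of the polynomial grows rapidly with the horizon.

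## 1. Introduction

A well stirred reaction network is a continuous time Markov chain on vectors of copy numbers, and its law solves the CME. One wants the marginal distributions of this law, its most probable states, and the likelihood it assigns to data. Direct solvers enumerate the states that carry most of the probability, and there are in general exponentially many.

For Dynamic Bayesian Networks (DBNs), the Factored Frontier algorithm (FF) [2] and the Boyen-Koller algorithm [3] avoid this enumeration by propagating small tables. The Hybrid Factored Frontier algorithm (HFF) of Palaniappan, Akshay, Liu, Genest and Thiagarajan [1] also keeps a list of probable global states, called *spikes*. Its error is measured in the maximum norm over global states. The authors of [1] left open whether such methods extend to population models.

Two things stand in the way. If the variables are copy numbers, their ranges and jump rates grow with the volume. If the variables are individual molecules, each interacts with unboundedly many others, and even a single copy number depends on a whole population of them.

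We present the *Series Frontier* algorithm (SF), which overcomes both difficulties. The networks it handles are closed, meaning that their species are assembled from conserved constituents. Each constituent occurs in boundedly many species and reactions, bimolecular rates scale inversely with the populations, and the constituents start unbound and independent. For any fixed horizon we obtain deterministic polynomial-time algorithms for the following tasks.

- Computing the characteristic function of the *joint* law of all species, at any given point, to additive error $\epsilon$ (Theorem 9).
- Computing the joint law of any fixed number of species in total variation, and a list of at most $2/\epsilon$ spikes that approximates the whole law to within $\epsilon$ in the norm of [1] (Theorem 10).
- Computing to relative error $\epsilon$ the likelihood of a snapshot of all species, when a small enough constant fraction of the molecules is captured and the species seen are not rare (Theorem 7).

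Stochastic simulation [4] achieves the first two with high probability, so the point there is determinism. The likelihoods in the third can be exponentially small in the number of species, which puts them beyond direct simulation. Relative approximation of probabilities is NP-hard for these networks in general (Proposition 11).

SF sweeps forward in time while maintaining tables for small sets of labelled constituents. The entries are truncated power series, from which it computes a correction to the fully factored answer. The analysis has two main parts. The first is a bound on cumulants of all orders, valid at every finite time and uniform in the size of the network and its populations. The second shows that reactions whose participants are never touched again supply enough independent randomness to continue the computation analytically to every frequency.

### 1.1. Related work

Finite state projection [5] and sliding windows [6] certify their errors but enumerate global states. Tensor methods [7], moment closures [8] and semidefinite moment bounds [9] can be much cheaper, and monomolecular networks have explicit solutions [10]. We know of no earlier deterministic method with a polynomial bound in both species and molecules for a comparable class of nonlinear networks.

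The closest algorithmic results concern quantum systems. Wild and Alhambra [11] use cluster expansions and analytic continuation to compute local observables at any fixed time, for interactions of bounded degree and strength. Coudron et al. [12] estimate output probabilities of shallow circuits to additive error in polynomial time, using bounded light cones. In our setting neither the interaction degree nor the light cones are bounded.

Backward genealogies of interacting particles are classical, see Graham and Méléard [13]. Paul, Pulvirenti and Simonella [14] bound correlation errors in mean field models, and Duerinckx [15] obtains the optimal power of the population size for cumulants of each fixed order. We also need sharp control of the growth in the order. For this we combine genealogies with the spanning tree argument of Féray, Méliot and Nikeghbali [16].

Truncating the logarithm of a zero-free function is Barvinok's method [17], made polynomial on sparse graphs by Patel and Regts [18]. Bounding a characteristic function by exposing independent pieces is a standard route to local limit theorems [19], and was used algorithmically in [20]. Our search for spikes follows Kushilevitz and Mansour [21].

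### 1.2. Plan of the paper

Section 2 defines the models and derives an exact equation for small sets of constituents. Section 3 presents SF and analyzes its cost and error. Section 4 applies it to likelihoods, marginals and spikes, and proves the hardness result. Section 5 discusses the limitations.

## 2. Population models of biopathways

A *closed network* has $n$ conserved *moieties*. Moiety $\alpha$ has $N_\alpha\ge1$ copies, called *units*, and $N=\sum_\alpha N_\alpha$. The species are numbered $1,\ldots,S$. Each species has a nonempty list of *positions*, each of which holds a unit of a specified moiety. The first position is the *head*, and a species with one position is a *monomer*.

A reaction $r$ has one or two ordered reactants, a list of products, a rate constant $k_r$, and a moiety-preserving bijection from the positions of its reactants to those of its products. For example, the enzyme network $E+S\rightleftharpoons ES\to E+P$ has two moieties and four species.

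The vector $X(t)$ of copy numbers follows mass action kinetics. Thus the propensity of $r$ is $k_rX_a$, $k_rX_aX_b$ or $k_rX_a(X_a-1)$, according to its reactants. We write $\nu_r$ for the change that $r$ makes in $X$.

We fix positive integers $d$, $\bar k$ and $T$, the last being the horizon, and assume throughout:

- **(A1)** Each species has at most $d$ positions. Each moiety occurs in at most $d$ species and at most $d$ reactions.
- **(A2)** If $r$ is unimolecular, then $k_r\le\bar k$. If $r$ is bimolecular, then $k_rN_\alpha\le\bar k$ for every moiety $\alpha$ occurring in $r$.
- **(A3)** At time $0$ each unit of $\alpha$ is a monomer, drawn independently from a given distribution $C^0_\alpha$.

Condition (A2) holds under the classical scaling in a volume $\Omega$, where $N_\alpha=O(\Omega)$ and bimolecular constants are $O(1/\Omega)$. The distributions in (A3) may be point masses.

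All input numbers are rational. *Polynomial time* means deterministic time polynomial in $N$, $1/\epsilon$ and the input length, where $0<\epsilon<1$. Note that $S\le dN$. Constants, including the degree of the polynomial, may depend on $d$, $\bar k$, $T$ and the parameter $\gamma$ introduced in Section 3.

### 2.1. Tracking individual units

Label the units, and let each molecule or ordered pair of distinct molecules undergo each applicable reaction $r$ at rate $k_r$. The copy numbers then evolve as above. Each reaction is *credited* to the unit at the head of its first reactant.

The *record* $R$ of a unit consists of its current species and position, its initial species, and the word of reactions credited to it. The length of this word is $|R|$. The *view* of a set $U$ of units consists of their records and the partition of $U$ by molecule. Let $P^t_U$ be its law at time $t$. These laws are invariant under relabelling the units within each moiety.

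Call two moieties *adjacent* if they are equal or occur in a common reaction. Each moiety is adjacent to at most $2d^2$ moieties. For distinct units $x,y$ of adjacent moieties $\alpha,\alpha'$ put

$$\lambda_{xy}=\frac{2d\bar k}{\max(N_\alpha,N_{\alpha'})}.$$

Put $\lambda_{xx}=d\bar k$, and $\lambda_{xy}=0$ otherwise. The matrix $\lambda$ is symmetric, and its row sums are at most $\Lambda=5d^3\bar k$.

For $x\in U$ and $\lambda_{xy}>0$ we define a stochastic kernel $\Phi^U_{xy}$ from views of $U\cup\{y\}$ to views of $U$. Let $M$ and $M'$ be the molecules containing $x$ and $y$. The kernel fires at most one reaction, as follows, and returns the resulting view of $U$.

- If $y=x$, it fires each unimolecular reaction $r$ of $M$ with probability $k_r/(\lambda_{xx}|U\cap M|)$.
- If $M\ne M'$, it fires each bimolecular reaction $r$ of $(M,M')$ or $(M',M)$ with probability $k_r/(\lambda_{xy}\,|U\cap(M\cup M')|\,|M'|)$.

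By (A1) and (A2) these probabilities sum to at most $1$. Both the probabilities and the effects of the reactions on $U$ are determined by the input view.

**Proposition 1.** *The kernels have the following properties.*

1. *For every $U$,*
$$\frac{d}{dt}P_U^t=\sum_{x\in U}\sum_y\lambda_{xy}\big(P^t_{U\cup\{y\}}\Phi^U_{xy}-P_U^t\big).\tag{1}$$
2. *Let $U=U'\sqcup U''$, $x\in U'$ and $y\notin U''$. Suppose no molecule of the input meets both $U'\cup\{y\}$ and $U''$. Then $\Phi^U_{xy}$ acts as $\Phi^{U'}_{xy}$ on the first part and fixes the second, and no molecule of the output meets both parts.*

PROOF. Only reactions with a reactant meeting $U$ can change the view of $U$. A unimolecular reaction of $M$ receives total rate $k_r$ from the units $x\in U\cap M$. A bimolecular reaction of $M$ and $M'$ receives rate $k_r|U\cap M|/|U\cap(M\cup M')|$ from the pairs with $x\in U\cap M$ and $y\in M'$. It receives the rest of $k_r$ from the pairs with $x\in U\cap M'$ and $y\in M$. Hence (1) is the forward equation, projected onto $U$.

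In part 2 neither $M$ nor $M'$ meets $U''$, so the claim follows from the definition. □

## 3. The Series Frontier algorithm

SF answers *product queries*

$$Z=\mathbb E\prod_j f_j(R_j).$$

Here $j$ ranges over all units, $R_j$ is the record of $j$ at time $T$, and $f_j$ is a complex function that can be evaluated in time polynomial in the record length and the number of bits requested. Put $h_j=f_j-1$ and $\mu_j=\mathbb Ef_j(R_j)$. The fully factored answer to the query is $\prod_j\mu_j$.

For a constant $0<\gamma\le1/2$ define

$$\rho=\big(1+\tfrac12e^{-\Lambda T}\big)^{1/3},\qquad \eta=\log\rho\ge\tfrac18e^{-\Lambda T},\qquad p(\gamma)=\frac{\gamma^2e^{-4\Lambda T}}{4000},$$

and let $\|h\|=\sup_R|h(R)|\rho^{-|R|}$. A query is *$\gamma$-admissible* if for every unit $j$ and moiety $\alpha$,

$$\|h_j\|\le1,\qquad|\mu_j|\ge\gamma,\qquad\sum_{j\text{ in }\alpha}\|h_j\|\le p(\gamma)N_\alpha .$$

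An admissible query can thus involve every unit weakly, or a constant fraction of the units strongly.

Introduce a variable $u_\alpha$ for each moiety, and write $u_y$ for the variable of the moiety of unit $y$. The *frontier* is the family of tables $B^t_U$, with power series as entries, defined by $B^0_U=P^0_U$ and

$$\frac{d}{dt}B_U^t=\sum_{x\in U}\sum_y\lambda_{xy}\big(u_yB^t_{U\cup\{y\}}\Phi^U_{xy}-B_U^t\big).\tag{2}$$

Writing $v_j$ for the record of $j$ in a view $v$, put

$$m_U=\Big(\prod_{j\in U}u_j\Big)\sum_vB^T_U(v)\prod_{j\in U}h_j(v_j).$$

We set $m_\emptyset=1$ and write $m_j$ for $m_{\{j\}}$. For nonzero numbers $q_j$ define

$$\Xi(u;q)=\sum_U\frac{m_U}{\prod_{j\in U}q_j}\prod_{j\notin U}\Big(1-\frac{m_j}{q_j}\Big).\tag{3}$$

When all the variables equal $1$, equation (2) becomes (1), a bounded linear equation with a unique solution. Then $m_U=\mathbb E\prod_{j\in U}h_j(R_j)$ and $1-m_j/\mu_j=1/\mu_j$. Therefore

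$$Z=\Xi(1;\mu)\prod_j\mu_j .\tag{4}$$

So $\Xi$ is exactly the correction to the factored answer. It has constant term $1$, and its formal logarithm is local in the following sense.

**Lemma 2.** *In every monomial of $m_j$ or of $\log\Xi$, the moieties that occur form a connected set.*

PROOF. Let $W=W'\sqcup W''$, with no moiety of $W'$ adjacent to one of $W''$, and set the variables outside $W$ to zero. Let $U'$ and $U''$ be sets of units from $W'$ and $W''$. By (2), $B_{U'}^t$ involves only variables of $W'$, and likewise for $U''$. This proves the claim for $m_j$.

By Proposition 1(2) and (A3), the products $B^t_{U'}\otimes B^t_{U''}$, in which the two parts share no molecule, solve (2). Hence $m_{U'\cup U''}=m_{U'}m_{U''}$. So (3) is a series in the variables of $W'$ times a series in those of $W''$, and its logarithm has no mixed monomials. □

Let $F$ be one of the series in Lemma 2. Let $F_V(u)$ be obtained by setting the variables in $V$ equal to $u$ and the others to zero. Inclusion and exclusion gives

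$$F(u,\ldots,u)\equiv\sum_{\substack{W\text{ connected}\\|W|\le s}}\ \sum_{V\subseteq W}(-1)^{|W\setminus V|}F_V(u)\pmod{u^{s+1}}.\tag{5}$$

### 3.1. The SF algorithm

The algorithm has one parameter, the order $s$.

**Step 1:** For each set $V$ occurring in (5), integrate (2) from $0$ to $T$, with the variables specialized as in $F_V$. Keep the coefficient of $u^k$ in $B_U^t$ only when $U$ consists of units from $V$ and $|U|+k\le s$. Store entries that agree up to relabelling only once.

**Step 2:** Use (5) to find the Taylor polynomial of degree $s$ of each $m_j$. Let $q_j$ be $1$ plus its value at $u=1$.

**Step 3:** Use (3) and (5) to find the Taylor polynomial of degree $s$ of $\log\Xi(u;q)$. Let $\ell$ be its value at $u=1$, and return $e^{\ell}\prod_jq_j$.

**End of Algorithm**

**Theorem 3.** *Under (A1)–(A3), SF has the following properties on $\gamma$-admissible queries.*

1. *There is a constant $C$ such that for $s\ge C\log(2N/\epsilon)$ the output is $Ze^{\xi}$ with $|\xi|\le\epsilon$.*
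2. *Its running time is $e^{O(s)}$ times a polynomial in $N$ and the input length.*

*In particular, admissible queries can be answered to relative error $\epsilon$ in polynomial time.*

PROOF OF PART 2. The adjacency graph has bounded degree. So there are $ne^{O(s)}$ pairs $(W,V)$ in (5), and they can be listed within the stated time [18]. Fix $V$.

The coefficient of $u^k$ in $B_U$ is driven only by itself and by coefficients of $u^{k-1}$ in the tables $B_{U\cup\{y\}}$. The system in Step 1 is therefore closed. This coefficient is supported on views whose words have total length at most $k$.

Up to relabelling, a view is described by two pieces of data. The first is a multiset of at most $s$ species with marked positions, drawn from at most $sd2^d$ possibilities. The second gives an initial species and a word for each marked position. There are at most $d$ choices per symbol and at most $s$ symbols in all. Hence there are $e^{O(s)}$ classes of views.

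A predecessor of a given view under $\Phi^U_{xy}$ is specified by the record and molecule of $y$, the reaction fired, and the former positions of the at most $2d$ units involved. There are $e^{O(s)}$ possibilities, and all $y\notin U$ of one moiety contribute equally. Step 1 thus amounts to exponentiating an explicit rational matrix of dimension and norm $e^{O(s)}$.

To evaluate (3), fix a class of views. Its members correspond to moiety-preserving injections of its marked positions into the units, up to permutations of identical marked molecules. We sum over these injections by scanning the units in order and remembering which positions have been filled. Unit $j$ either fills a position, contributing the corresponding value of $uh_j/q_j$, or does not, contributing $1-m_j/q_j$. This takes $O(Ns2^s)$ operations on truncated series.

Finally, the Taylor coefficients are polynomials in the table entries, the values of the $h_j$ and the numbers $1/q_j$. Their degrees, and the logarithms of their coefficient sums, are polynomial in $s$ and $\log N$. Polynomially many bits of precision therefore suffice. □

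Part 1 is proved in the next subsection.

### 3.2. Error analysis

From now on all the variables equal a single complex number $u$ with $|u|\le\rho$.

Attach to each unit $j$ an independent *genealogy* $\mathcal T_j$. This is a branching process, run for time $T$ from one individual labelled $j$, in which an individual labelled $x$ gives birth to one labelled $y$ at rate $\lambda_{xy}$. There are no deaths, and labels may repeat. Let $|\mathcal T_j|$ be the number of individuals.

The size at time $t$ is dominated by that of a Yule process of rate $\Lambda$, whose generating function is $1/(1-(1-1/z)e^{\Lambda t})$. By the choice of $\rho$,

$$\mathbb E\rho^{3|\mathcal T_j|}\le2.\tag{6}$$

Two genealogies *overlap* if they have a label in common.

**Lemma 4.** *We have $m_U=\mathbb EF_U$, where $F_U$ is a function of $(\mathcal T_j)_{j\in U}$ such that*

$$|F_U|\le\prod_{j\in U}\|h_j\|\rho^{2|\mathcal T_j|}.$$

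*Further, $F_{U'\sqcup U''}=F_{U'}F_{U''}$ whenever no genealogy of $U'$ overlaps one of $U''$.*

PROOF. Grow the genealogies of $U$ simultaneously, and declare their roots *active*. When an active individual labelled $x$ gives birth to one labelled $y$, write down the step $(A,x,y)$, where $A$ is the set of active labels just before the birth. The child becomes active if and only if $y\notin A$. Each label in $A$ has exactly one active individual, so this step occurs at rate $\lambda_{xy}$.

Suppose there are $k$ steps, and let $A^*$ be the final active set. Apply the kernels $\Phi^A_{xy}$ of the steps to $P^0_{A^*}$, in reverse order. This gives a distribution $D$ on views of $U$. Conditioning on the first step shows that $\mathbb E[u^kD]$, as a function of the horizon, solves (2). So we can take

$$F_U=u^{|U|+k}\sum_vD(v)\prod_{j\in U}h_j(v_j).$$

Each step credits at most one reaction, so the words have total length at most $k$. Also $|U|+k\le\sum_{j\in U}|\mathcal T_j|$. These two facts give the bound.

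If the two groups of genealogies do not overlap, the list of steps for $U'\sqcup U''$ is the merge of the two separate lists. The two groups start as independent monomers. By Proposition 1(2), $D$ is then the product of the two separate distributions. □

In particular, each $m_U$ converges absolutely for $|u|\le\rho$, and $|m_j|\le2\|h_j\|$.

Define the cumulants by

$$\kappa_U=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{A\in\Pi}m_A,\qquad\text{so that}\qquad m_U=\sum_\Pi\prod_{A\in\Pi}\kappa_A,$$

where $\Pi$ ranges over the partitions of $U$. Let $G_U$ be the overlap graph of the genealogies of $U$, and let $\operatorname{st}(G)$ count the spanning trees of $G$. Put

$$b_U=\mathbb E\Big[\operatorname{st}(G_U)\prod_{j\in U}\rho^{2|\mathcal T_j|}\Big],\qquad\vartheta=\tfrac1{16}e^{-4\Lambda T}.$$

**Lemma 5.** *For every nonempty $U$ and every unit $i$,*

$$|\kappa_U|\le2^{|U|-1}b_U\prod_{j\in U}\|h_j\|\qquad\text{and}\qquad\sum_{U\ni i}\vartheta^{|U|-1}b_U\le2.$$

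PROOF. The genealogies are independent, so $\kappa_U$ is the expectation of the same partition sum with $F_A$ in place of $m_A$. Fix the genealogies and write $G=G_U$.

Split each block of $\Pi$ into the connected components of the subgraph it induces. This gives a partition $\Pi'$, and by Lemma 4 it leaves the product unchanged. The partitions $\Pi$ that give a fixed $\Pi'$ are the partitions of the contracted simple graph $G/\Pi'$ into independent sets. The sum of their coefficients is the Ursell function of $G/\Pi'$. By Penrose's inequality [22] its modulus is at most $\operatorname{st}(G/\Pi')$.

Given $\Pi'$ and a spanning tree of $G/\Pi'$, lift the tree to $G$ and add a marked spanning tree inside each block. This is an injection into the spanning trees of $G$ with a marked set of edges. Hence $\sum_{\Pi'}\operatorname{st}(G/\Pi')\le2^{|U|-1}\operatorname{st}(G)$, and the first inequality follows. This is the argument of [16, Chapter 9].

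For the second inequality fix a label $y$. Let $\mathcal T_x(t)$ be the genealogy at time $t$, and let $n_y$ count its individuals labelled $y$. Put

$$\phi_x(t)=\mathbb E\rho^{3|\mathcal T_x(t)|},\qquad\psi_x(t)=\mathbb E\big[n_y\,\rho^{3|\mathcal T_x(t)|}\big].$$

Both are finite by the Yule comparison, and $\phi_x\le2$. The backward equation gives

$$\psi_x'=\sum_z\lambda_{xz}(\psi_x\phi_z+\phi_x\psi_z-\psi_x)\le\sum_z\lambda_{xz}(\psi_x+2\psi_z).$$

We sum over $x$, using the symmetry of $\lambda$ and $\sum_x\psi_x(0)=\rho^3\le2$. This gives $\sum_x\psi_x(T)\le2e^{3\Lambda T}$.

Consider the measure $\omega(d\tau)=\vartheta\rho^{2|\tau|}\sum_j\Pr(\mathcal T_j\in d\tau)$ on genealogies, and write $\tau'\sim\tau$ for overlap. Summing the last bound over the labels of $\tau$, we get

$$\int_{\tau'\sim\tau}\rho^{|\tau'|}\,\omega(d\tau')\le2\vartheta e^{3\Lambda T}|\tau|\le\eta|\tau|.$$

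Define $Q_0=1$ and $Q_{k+1}(\tau)=\exp\int_{\tau'\sim\tau}Q_k\,d\omega$. By induction, $Q_k(\tau)\le\rho^{|\tau|}$.

Now write $\sum_{U\ni i}\vartheta^{|U|-1}b_U$ as a sum over spanning trees rooted at $i$, and condition on $\mathcal T_i$. Dropping the requirement that different vertices be different units can only increase the sum. A sum over $c$ unordered children is at most $1/c!$ times the ordered sum. So the trees of height at most $k$ contribute at most $\rho^{2|\mathcal T_i|}Q_k(\mathcal T_i)\le\rho^{3|\mathcal T_i|}$. Letting $k\to\infty$ and using (6) finishes the proof. □

For a single moiety and $\|h_j\|\le1$, the lemma bounds each cumulant of order $k$ by $2(32e^{4\Lambda T})^{k-1}/\binom{N-1}{k-1}$, for all $k\le N$.

We use the following standard case of the Kotecký-Preiss criterion.

**Theorem 6 ([23]).** *Give complex weights $\zeta_U$ to the nonempty subsets of an $N$-element set. Suppose $\sum_{U\ni i}|\zeta_U|e^{|U|}\le1$ for every $i$. Then the sum of $\prod_U\zeta_U$ over all families of pairwise disjoint subsets is nonzero. Its logarithm, continued from zero weights, has modulus at most $N$.*

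PROOF OF THEOREM 3, PART 1. Expand each $m_U$ in (3) into cumulants, and fix the blocks of size at least two. Every other unit contributes $m_j/q_j+(1-m_j/q_j)=1$. Thus $\Xi(u;q)$ is the sum in Theorem 6, with $\zeta_U=\kappa_U/\prod_{j\in U}q_j$ for $|U|\ge2$ and $\zeta_U=0$ for singletons.

Suppose $|q_j|\ge\gamma/2$ for all $j$. Write $p=p(\gamma)$ and fix $i$. In each moiety the mean of $\|h_j\|$ over $j\ne i$ is at most $2p$. The number $b_U$ depends only on how many units of each moiety lie in $U$. So Maclaurin's inequality for elementary symmetric polynomials, applied in each moiety, lets us replace these norms by $2p$. Since $8ep\le\gamma\vartheta$, Lemma 5 gives

$$\sum_{U\ni i}|\zeta_U|e^{|U|}\le\frac{2e}\gamma\sum_{U\ni i,\ |U|\ge2}\Big(\frac{8ep}\gamma\Big)^{|U|-1}b_U\le\frac{32e^2p}{\gamma^2\vartheta}<1.$$

Hence $\log\Xi$ is analytic in this region, and

$$|\log\Xi(u;q)|\le N\qquad\text{for }|u|\le\rho,\ \ |q_j|\ge\gamma/2.\tag{7}$$

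Put $\Delta=2\rho^{-s}/(\rho-1)$, and take $C$ large enough that $\Delta\le\gamma\epsilon/(7N)$. The output differs from (4) for three reasons.

First, $|m_j|\le2$ on the disc, so Cauchy's estimate gives $|q_j-\mu_j|\le\Delta$. Replacing $\prod_j\mu_j$ by $\prod_jq_j$ changes the logarithm by at most $2N\Delta/\gamma$.

Second, (7) applies to $z\mapsto\log\Xi(1;\mu+z(q-\mu))$ for $|z|\le\gamma/(2\Delta)$. By the Schwarz lemma its values at $0$ and $1$ differ by at most $4N\Delta/\gamma$.

Third, (7) and Cauchy's estimate give $|\ell-\log\Xi(1;q)|\le N\Delta/2$.

The total is at most $7N\Delta/\gamma\le\epsilon$. □

## 4. Likelihoods, marginals and spikes

### 4.1. The likelihood of a snapshot

Suppose that at time $T$ each molecule of species $a$ is detected independently with probability $p_a$. Let $Y_a$ be the number detected. Unmeasured species have $p_a=0$. Let $\alpha(a)$ be the moiety at the head of $a$, and for data $y$ put $y_\alpha=\sum_{a:\alpha(a)=\alpha}y_a$.

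**Theorem 7.** *Assume (A1)–(A3) and fix $0<\gamma\le1/2$. Suppose that*

1. *$p_a\le p(\gamma)/3$ for every $a$;*
2. *$y_\alpha\le2p(\gamma)N_\alpha/3$ for every $\alpha$;*
3. *$\mathbb EX_a(T)\ge\gamma N_{\alpha(a)}$ whenever $y_a>0$.*

*Then $\Pr(Y=y)$ can be computed to relative error $\epsilon$ in polynomial time.*

PROOF. Choose disjoint sets $A_a$ of $y_a$ units of moiety $\alpha(a)$. For $j\in A_a$, let $f_j$ be the indicator that $j$ heads a molecule of species $a$. For every other $j$, let $f_j=1-p_a$ if $j$ heads a molecule of some species $a$, and $f_j=1$ if it heads none.

Summing $\prod_jf_j$ over all choices of the sets gives $\prod_a\binom{X_a}{y_a}(1-p_a)^{X_a-y_a}$, with $X=X(T)$. All choices have the same expectation $Z$, so

$$\Pr(Y=y)=Z\,\prod_a\frac{p_a^{y_a}}{y_a!}\,\prod_\alpha\frac{N_\alpha!}{(N_\alpha-y_\alpha)!}.$$

For $j\in A_a$ we have $\|h_j\|\le1$ and $\mu_j=\mathbb EX_a(T)/N_{\alpha(a)}\ge\gamma$. For the other units, $\|h_j\|\le p(\gamma)/3$ and $\mu_j\ge1/2$. By condition 2 the query is admissible, and Theorem 3 applies. □

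Under condition 1, a Chernoff bound shows that data drawn from the model satisfy condition 2 with probability at least $1-\sum_\alpha e^{-p(\gamma)N_\alpha/9}$.

### 4.2. The characteristic function

The query $\mathbb Ee^{i\theta\cdot X(T)}$ is admissible for small $\theta$. We reach all other frequencies by analytic continuation.

Let $a_\alpha$ be a most likely initial species of moiety $\alpha$, so that $C^0_\alpha(a_\alpha)\ge1/d$. An *event* is either the initial draw for a unit or the firing of a reaction. The *angle* of drawing $a$ for a unit of $\alpha$ is $\theta_a-\theta_{a_\alpha}$. The angle of firing $r$ is $\theta\cdot\nu_r$. Both are reduced to $(-\pi,\pi]$. Modulo $2\pi$, the quantity $\theta\cdot X(T)$ is the known constant $\sum_\alpha N_\alpha\theta_{a_\alpha}$ plus the sum of the angles $\varphi_e$ of all events.

Fix a rational multiple $\varphi_0$ of $\pi$ with $0<\varphi_0\le\eta\,p(1/2)/2$, and put $z_0=\varphi_0/(2\pi)$. Call an angle *large* if its modulus exceeds $\varphi_0$, and *small* otherwise. Define

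$$H(z)=\mathbb E\exp\Big(i\sum_{e\text{ small}}\varphi_e+iz\sum_{e\text{ large}}\varphi_e\Big).$$

The total jump rate is bounded, so $H$ is entire. We want $H(1)$. Away from the real axis the integrand can be exponentially large in $N$, but its expectation stays bounded on a region of constant width.

**Lemma 8.** *There is a constant $\delta>0$, independent of $\theta$, such that $|H(z)|\le1$ whenever $z_0/2\le\operatorname{Re}z\le3/2$ and $|\operatorname{Im}z|\le\delta$.*

PROOF. We construct the process from *proposals*, each accepted by an independent coin with probability $\beta=d/(d+1)$.

At time $0$, a unit of $\alpha$ proposes each $a\ne a_\alpha$ with probability $C^0_\alpha(a)/\beta$. These probabilities sum to at most $1$. If no proposal is accepted, the unit starts as $a_\alpha$.

Each unordered pair $\{x,y\}$, with $x=y$ allowed, has a Poisson clock of rate $\lambda_{xy}/\beta$. Suppose it rings while $x$ and $y$ are heads. Then at most one reaction is proposed, unimolecular if $x=y$ and between their two molecules otherwise. Each applicable $r$ is chosen with probability $k_r/\lambda_{xy}$. This gives the correct rates, and the rings involving a given unit have total rate at most $2\Lambda$.

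The *units of a proposal* are all the units of its reactants, or the single unit concerned at time $0$. There are at most $2d$ of them. A proposal with a large angle is *live* until a later ring involves one of its units. Let $L_t$ count the large proposals up to time $t$, and let $A_t$ count those still live.

The units of a proposal form a union of molecules, whether or not it is accepted. They cannot react again without a ring at one of them. This has two consequences. Live proposals have disjoint sets of units. Also, changing the coins of the proposals that are live at $T$ changes neither the list of proposals nor which of them are live. So these coins remain independent with bias $\beta$ after conditioning on the rings, the proposals and all other coins.

Under this conditioning, a live proposal of angle $\varphi$ contributes the factor $1-\beta+\beta e^{iz\varphi}$. We have $z_0\varphi_0/2\le|\varphi\operatorname{Re}z|\le3\pi/2$. Hence there is a constant $c\in(0,1]$ such that this factor has modulus at most $e^{-c}$ for all sufficiently small $\delta$. Any other large proposal contributes modulus at most $e^{\pi\delta}$. Therefore

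$$|H(z)|\le\mathbb E\exp(\pi\delta L_T-cA_T).$$

Put $c_t=ce^{-28d\Lambda(T-t)}$, decrease $\delta$ so that $\pi\delta\le c_0$, and let $J_t=\exp(\pi\delta L_t-c_tA_t)$. Since $L_0=A_0$, we have $J_0\le1$.

A new large proposal multiplies $J_t$ by $e^{\pi\delta-c_t}\le1$. A ring ends at most two live proposals, and the rings that end any have total rate at most $4d\Lambda A_t$. The drift of $J_t$ is thus at most

$$J_tA_t\big(4d\Lambda(e^{2c_t}-1)-28d\Lambda c_t\big)\le0,$$

because $e^{2x}-1\le7x$ on $[0,1]$. So $J_t$ is a nonnegative supermartingale, and $\mathbb EJ_T\le1$. □

**Theorem 9.** *Under (A1)–(A3), for every $\theta\in(2\pi\mathbb Q)^S$ the value $\mathbb Ee^{i\theta\cdot X(T)}$ can be computed to additive error $\epsilon$ in polynomial time.*

PROOF. Assigning each event to its unit makes $H(z)$ a product query. For $|z|\le2z_0$, every term in the exponent has modulus at most $\varphi_0$. A record with a word of length $k$ carries $k+1$ events. Since $\varphi_0\le\eta$, convexity gives

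$$|h_j|\le e^{(k+1)\varphi_0}-1\le\frac{\varphi_0}{\eta}\rho^{k+1}\le p(1/2)\,\rho^k.$$

So $\|h_j\|\le p(1/2)$ and $|\mu_j|\ge1-2\|h_j\|\ge1/2$. By Theorem 3 we can compute $H$ to relative error on this disc.

Fix a rational $r$ with $0<r\le\min(\delta,z_0/2)/4$. Call a centre $w\in[z_0,1]$ *good* if $H$ can be computed to additive error $\epsilon$ in polynomial time on $|z-w|\le r$. By Lemma 8, $|H|\le1$ on $|z-w|\le4r$. In particular $z_0$ is good.

Let $w$ be good and write $H(w+rz)=\sum_ka_kz^k$, so that $|a_k|\le4^{-k}$. Evaluate this function at the $K$th roots of unity with error $4^{-K}$, and take the discrete Fourier transform. This gives each $a_k$ with $k<K$ to within $4^{-K}+2\cdot4^{-k-K}$. On $|z|\le2$, the resulting polynomial has error at most

$$\sum_{k<K}2^k\big(4^{-K}+2\cdot4^{-k-K}\big)+\sum_{k\ge K}2^{-k}\le5\cdot2^{-K}.$$

Taking $K=O(\log(2/\epsilon))$ shows that every centre within distance $r$ of $w$ is good. After at most $\lceil1/r\rceil$ such steps, a constant number, we find that $1$ is good. □

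### 4.3. Marginals and spikes

For a set $I$ of species, let $X_I$ be the restriction of $X(T)$ to $I$.

**Theorem 10.** *Under (A1)–(A3), each of the following can be computed in polynomial time.*

1. *For any set $I$ of species and any $x$, the probability $\Pr(X_I=x)$, to additive error $\epsilon$.*
2. *For $I$ of fixed size, the law of $X_I$, to total variation error $\epsilon$.*
3. *A function $B$, supported on at most $2/\epsilon$ global states, such that $\max_x|\Pr(X(T)=x)-B(x)|\le\epsilon$. Its support contains every state of probability at least $\epsilon$.*

PROOF. All copy numbers lie in $\{0,\ldots,N\}$, and we may assume the same of $x$. Let $Q$ be the least prime exceeding $\max(N,2S/\epsilon)$, and consider

$$\frac1{Q^2}\sum_{b,c=0}^{Q-1}\mathbb E\exp\Big(\frac{2\pi i\,b}{Q}\sum_{a\in I}c^a\big(X_a(T)-x_a\big)\Big).$$

This is the probability that $\sum_{a\in I}c^a(X_a(T)-x_a)$ vanishes modulo $Q$, for an independent uniform $c$. If $X_I\ne x$, this polynomial in $c$ is nonzero and has at most $S$ roots. So the expression is within $S/Q<\epsilon/2$ of $\Pr(X_I=x)$. Theorem 9 evaluates it to within $\epsilon/2$, which proves part 1.

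For part 2, apply part 1 to each of the $(N+1)^{|I|}$ values, with error $\epsilon/(4(N+1)^{|I|})$. Replace negative estimates by zero and normalize.

For part 3, take $I=\{1,\ldots,k\}$ for $k=1,\ldots,S$ in turn. Extend each retained prefix in all $N+1$ ways, estimate each probability to within $\epsilon/4$, and retain the extensions whose estimate is at least $3\epsilon/4$. Every retained prefix has probability at least $\epsilon/2$, so there are at most $2/\epsilon$ of them at each stage. Every prefix of a state of probability at least $\epsilon$ is retained. Let $B$ consist of the final estimates. □

### 4.4. Limits of the guarantees

The last admissibility condition cannot be dropped, and the polynomial dependence on $1/\epsilon$ is unlikely to be avoidable.

**Proposition 11.** *Let $d=3$ and $\bar k=T=1$. It is NP-hard to approximate $\Pr(X_I=x)$ within any relative factor. Under the Exponential Time Hypothesis, it cannot be approximated to additive error $\epsilon$ in time $\mathrm{poly}(N)\,\epsilon^{-o(1)}$.*

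PROOF. Take a formula with at most three literals per clause and three occurrences per variable. Satisfiability of such formulas is NP-hard, by a reduction of linear size [24]. Under the hypothesis it needs time exponential in the size of the formula [25].

Use one moiety, with one unit, for each variable and each clause. A variable starts uniformly as one of two monomers, representing its two literals. A clause starts as a monomer *off*. For each literal of the clause, add the reaction

$$\textit{literal}+\textit{off}\to\textit{literal}+\textit{on}$$

with rate constant $1$. If the formula is unsatisfiable, the probability that all clauses are *on* at time $1$ is zero. Otherwise it is at least $2^{-N}$, since $1-e^{-1}>1/2$. Both claims follow, the second by taking $\epsilon=2^{-N}/3$. □

The event in this proof is a product query with $\|h_j\|\le1$ and $\mu_j\ge1/4$. Only the last admissibility condition fails.

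## 5. Discussion

For sparse closed networks over a fixed horizon, the question raised in [1] has a positive answer. Small tables, propagated forward in time, suffice to compute marginals and spikes of the CME to any accuracy in deterministic polynomial time. They also give likelihoods of sparsely captured snapshots to relative accuracy. One algorithm covers single copies, large populations and networks containing both, and it needs no contraction of the dynamics.

These are complexity results, and SF has not been implemented. The exponent in Theorem 3 grows exponentially with $\Lambda T$, and the continuation in Theorem 9 increases it much further. The capture probability allowed in Theorem 7 decreases exponentially with $\Lambda T$. With the present constants the bounds do not describe a practical solver.

The proofs use all three assumptions on the network. Synthesis and degradation are covered only when modelled as exchange with a finite reservoir, and complexes cannot be present initially. Extending the results to open networks with unbounded copy numbers is the most important remaining problem. It would also be useful to find conditions under which the cost is uniform in the horizon.
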